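# How much signal can a released rule miss? Sharp thresholds for the rule-based variable priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees are grown to predict well, and their rules are then reused to select variables. Variable Priority (VarPro) does this by comparing the average response under a rule with the average after the constraints on one variable are released. We ask how much of the regression variance a variable can uniquely explain while accurate rules give it a vanishing VarPro score. For a variable with $q$ levels the answer is exactly $(q-1)/(q+7)$. For a variable on $[0,1]$ with conditional density at most $\kappa$ it is $(\kappa-1)/(\kappa+3)$. More generally, we find the exact threshold under any restriction on the conditional probabilities of the levels. Above the threshold, every consistent rule generator with $o(n)$ rules detects the variable, without smoothness or shrinking regions. Below it, CART can recover the regression function exactly and give a population score of zero to the variable at its root. Under an overlap condition, a second-moment version of the score has no such threshold.

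## 1. Introduction

A tree that predicts accurately has captured how the response depends on the features, so one expects its rules to reveal which features matter. Whether they do depends on how the rules are scored. Lu and Ishwaran [9] proposed VarPro, which takes a rule, deletes its constraints on a set $S$ of variables, and records how far the average response moves. Unlike permutation importance [3], it uses only observed data points.

The theory in [9] assumes that every region shrinks in every signal coordinate, which is their condition (A3). Under this and further conditions, their Theorem 3.1 shows that noise variables have vanishing scores. Their Theorem 3.2 gives an asymptotic expression for the score of a signal variable, and they argue informally that it is nonzero. An adaptive tree, however, has no reason to cut a coordinate in a branch where that coordinate is irrelevant. The property one can hope to check by validation is accuracy. This leads to our question: *if the rules are accurate, how important can a variable be and still be missed by VarPro?*

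For other scores, accuracy is known to be informative. Bénard, Da Veiga and Scornet [1] show, for consistent trees under regularity conditions, that permutation importance converges to a sum of nonnegative terms, one of which is the unnormalized total Sobol index. Karakulev and Singh [8] give sharp bounds on the error of explained-variance importances in terms of classification error. Raskutti, Sankaran and Ye [11] study which notion of irrelevance is implied by a zero importance value. These results do not give a lower bound for rule release, and we know of none that assumes only accuracy. The closest mathematical precedents come from forecast aggregation and are discussed in Section 2.3.

As in [9], let $\mathbf X$ contain $p$ features and let the target be $\psi(\mathbf X)=E(g(Y)\mid \mathbf X)$ for a chosen function $g$. This covers regression and class probabilities. Assume $Eg(Y)^2<\infty$ and $\sigma^2=\operatorname{Var}\psi(\mathbf X)>0$. Write $\mathbf X=(U,V)$, where $V$ contains the variables in $S$ and $U$ contains the others. Let $\|\cdot\|$ be the $L^2(P)$ norm.

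**Definition 1.1.** *Let $m(U)=E(\psi\mid U)$, $\sigma_0^2=\operatorname{Var}m(U)$ and $\sigma_1^2=\|\psi-m\|^2$, so that $\sigma^2=\sigma_0^2+\sigma_1^2$. The total Sobol index of $S$ is $T=\sigma_1^2/\sigma^2$.*

Thus $T$ is the fraction of explainable variance lost when $V$ is discarded. If $T>0$, the other features cannot replace $V$.

### 1.1. Contributions and outline

We determine the supremum of $T$ over models in which accurate rules can give $S$ a vanishing score.

| Restriction on $V$ | Threshold for $T$ |
|---|---|
| Independent of $U$ | $0$ |
| Binary, with $\lvert 2P(V=1\mid U)-1\rvert\le\eta\le 1/\sqrt3$ | $\eta^2(1-\eta^2)/(1+3\eta^2)$ |
| $q$ levels, arbitrary dependence | $(q-1)/(q+7)$ |
| Values in $[0,1]$, conditional density at most $\kappa$ | $(\kappa-1)/(\kappa+3)$ |

A binary variable can therefore hide one ninth of the explainable variance, a three-level variable one fifth, and a nine-level variable one half. These limits hold whatever the dimension and the size of the tree.

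Section 2 defines hidden variables and gives two examples. Section 3 presents the thresholds. Its main result, Theorem 3.2, is an exact formula for an arbitrary set of conditional probabilities. Section 4 shows that CART itself approaches the $q$-level threshold. Section 5 gives a modified score, and Section 6 discusses the scope of the results. Proofs of the theorems are in the Appendix.

## 2. Released rules and hidden variables

### 2.1. Rule systems and the released predictor

A *rule system* $\mathcal R$ is a finite partition of the feature space $\mathcal U\times\mathcal V$ into measurable products $R_k=A_k\times B_k$, $k=1,\ldots,K$. The leaves of any axis-parallel tree are an example. The released region of $R_k$ is $R_k^S=A_k\times\mathcal V$.

Let $\theta_k$ and $\theta_k^S$ be the means of $\psi$ on $R_k$ and $R_k^S$, with the mean on a null set taken to be $E\psi$. Define the tree predictor and the *released predictor* by
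$$\psi_{\mathcal R}=\sum_k\theta_k I_{R_k},\qquad \psi^S_{\mathcal R}=\sum_k\theta_k^S I_{R_k}.$$
The error of the rules and their population VarPro score are
$$\varepsilon(\mathcal R)=\|\psi-\psi_{\mathcal R}\|,\qquad \Delta(\mathcal R)=\sum_kP(R_k)\,|\theta_k^S-\theta_k|.$$
The weights $P(R_k)$ are the population version of those in Algorithm 1 of [9].

**Definition 2.1.** *The set $S$ is hidden if $\inf_{\mathcal R}\{\varepsilon(\mathcal R)+\Delta(\mathcal R)\}=0$.*

It is convenient to combine error and score in $r(\mathcal R)=\|\psi-\psi^S_{\mathcal R}\|$. Because $\psi-\psi_{\mathcal R}$ is orthogonal to functions that are constant on each region,
$$r^2=\varepsilon^2+\sum_kP(R_k)(\theta_k^S-\theta_k)^2. \tag{1}$$
In particular, $\varepsilon\le r$ and $\Delta\le r$. If $\psi$ lies in an interval of length $B$, then also $r^2\le\varepsilon^2+B\Delta$.

### 2.2. Switch models

Suppose that $V\in[q]=\{1,\ldots,q\}$, that $U$ includes square-integrable coordinates $C=(C_1,\ldots,C_q)$, and that $\psi=C_V$. We call this a *switch model*. It is *calibrated* if
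$$E(\psi\mid C_v)=C_v\qquad\text{for every }v. \tag{2}$$

In a calibrated switch model, $S$ is hidden. To see this, let a tree separate the levels of $V$ and then, in branch $v$, cut $C_v$ at the multiples of $2^{-j}$ in $[-j,j]$. By (2), the released mean of the leaf $\{V=v,\ C_v\in I\}$ is $E(C_v\mid C_v\in I)$. Martingale convergence gives $\psi^S_{\mathcal R}\to C_V$ in $L^2$ as $j\to\infty$. Hence $r\to0$.

**Example 1.** Let $W,Z$ be standard normal and let $V$ be uniform on $\{1,2\}$, all independent. Put
$$C_V=W+Z,\qquad C_{3-V}=W,\qquad U=(C_1,C_2),\qquad \psi=C_V.$$
The features are two readings of a drifting quantity, and $V$ indicates which is more recent. Both values of $V$ have positive conditional probability everywhere and $C_1\ne C_2$ almost surely, so $T>0$. For bounded $f$,
$$E[(\psi-C_v)f(C_v)]=\tfrac12E[Zf(W)]=0.$$
Thus (2) holds and $V$ is hidden. This does not contradict [9], because the leaves in branch $v$ do not shrink in $C_{3-v}$. ∎

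**Example 2.** Let $e_i$ be the unit vectors of $\mathbb R^q$ and $\mathbf 1$ their sum. Let $U=C$ be uniform on the $q(q+1)$ vectors
$$e_i-e_j\quad(i\ne j),\qquad \pm(\mathbf 1+e_i).$$
At $e_i-e_j$, let $V$ be uniform on $\{i,j\}$, so that $\psi=C_V=\pm1$ and $m=0$. At $\pm(\mathbf 1+e_i)$, let $V=i$, so that $\psi=m=\pm2$.

The event $\{C_v=1\}$ contains $q-1$ vectors with $m=0$ and $q-1$ vectors with $m=2$, so the mean of $\psi$ on it is 1. The case $C_v=-1$ is symmetric, and $m=C_v$ whenever $C_v\in\{0,\pm2\}$. Thus (2) holds. Moreover,
$$\sigma_1^2=\frac{q-1}{q+1},\qquad\sigma_0^2=\frac8{q+1},\qquad T=\frac{q-1}{q+7}.$$
Theorem 3.1 will show that this example is extremal. ∎

### 2.3. Connection of VarPro to forecast aggregation

Fix a rule system and a value $v$. The sets $A_k$ with $v\in B_k$ form a partition $\mathcal A_v$ of $\mathcal U$. Put $c_v(U)=E(m\mid\mathcal A_v)$. Then
$$\psi^S_{\mathcal R}(\mathbf X)=c_V(U). \tag{3}$$
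If $\psi$ is centered, orthogonality of conditional expectation gives
$$E[c_v(c_v-m)]=0,\qquad\|c_v\|\le\sigma_0,\qquad\|c_v-m/2\|=\sigma_0/2. \tag{4}$$

**Key idea.** *Each $c_v$ is a calibrated forecast made without seeing $V$. The variable is hidden when using $V$ to choose among these forecasts reproduces $\psi$. By (4), all the forecasts lie on one sphere, which limits the variance that such a choice can create.*

If $r=0$, then $m=\sum_vP(V=v\mid U)c_v$. The ideal forecast is then a weighted average of calibrated forecasts. Dawid, DeGroot and Mortera [7] and Ranjan and Gneiting [10] showed, for probability forecasts, that a nontrivial average with fixed weights cannot be ideal. This corresponds to independence of $U$ and $V$.

Satopää [12, Theorem 3.7] extended the impossibility to varying, strictly positive weights when the information sets are finite. His Example 3.5 shows that it fails when weights can vanish, and Example 2 above uses the same mechanism. Sharp bounds on the disagreement of probability forecasts appear in [5, 6], and the sphere in (4) is a standard tool there; see [6]. Our problem is to find how much disagreement is possible, relative to $\operatorname{Var}m$, when the ideal forecast is an average with weights from a prescribed set.

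## 3. Theory

We use one of the following conditions.

- **(B1)** $V$ takes values in $[q]$, where $q\ge2$.
- **(B2)** There are a probability measure $\nu$ and a constant $\kappa\ge1$ such that $P(V\in B\mid U)\le\kappa\nu(B)$ almost surely for every measurable $B$.

Condition (B1) implies (B2) with $\kappa=q$. Neither restricts $\psi$ or the marginal distribution of $U$.

### 3.1. Detection of strong signal variables

**Theorem 3.1.** *Under (B1), every rule system satisfies*
$$r(\mathcal R)\ge\frac{\sigma}{\sqrt8}\left(\sqrt{1+7T}-\sqrt{q(1-T)}\right). \tag{5}$$
*Under (B2), every rule system satisfies*
$$r(\mathcal R)\ge\frac{\sigma}{2}\left(\sqrt{1+3T}-\sqrt{\kappa(1-T)}\right). \tag{6}$$
*Consequently, a hidden set has $T\le(q-1)/(q+7)$ under (B1), and $T\le(\kappa-1)/(\kappa+3)$ under (B2).*

By (1), above the threshold any rule system must either predict poorly or give $S$ a substantial score. The bound for $q$ levels is attained by Example 2. It is strictly smaller than the bound obtained by putting $\kappa=q$.

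### 3.2. Exact threshold under restricted dependence

In Example 2 the other features sometimes determine $V$. To see what happens under weaker dependence, assume (B1) and call $\pi(U)=(P(V=v\mid U))_{v\in[q]}$ the *propensity*. For a nonempty set $\Pi$ of probability vectors, let $\tau(\Pi)$ be the supremum of $T$ over all models, in any dimension, in which $\pi(U)\in\Pi$ almost surely and $S$ is hidden. Define
$$H(\Pi)=\inf_{w\in\mathbb R^q}\ \sup_{\pi\in\Pi}\ \sup_{d\in\mathbb R^q:\ \pi\cdot d=0}\ \sum_{v=1}^q\left\{\pi_vd_v^2-w_vd_v(1+d_v)\right\}. \tag{7}$$

**Theorem 3.2.** *For every nonempty $\Pi$, we have $0\le H(\Pi)\le(q-1)/8$ and*
$$\tau(\Pi)=\frac{H(\Pi)}{1+H(\Pi)}.$$
*The supremum is unchanged if it is restricted to calibrated switch models with $q+2$ bounded features and finitely many propensity vectors.*

This reduces an optimization over all distributions, targets and sequences of trees to a convex minimization in $q$ variables. The nearly extremal targets are bounded, so an affine change turns them into class probabilities. The thresholds are therefore the same for classification.

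The main difficulty is the lower bound. Formula (7) uses only one moment identity from (4) for each level, whereas calibration requires an identity at every value of every forecast. We show that the additional constraints can be met exactly, within $\Pi$, at an arbitrarily small cost in $T$.

**Corollary 3.3.**

*(a) If $\Pi$ is the set of probability vectors with positive entries, then $\tau(\Pi)=(q-1)/(q+7)$.*

*(b) If $q=2$ and $\Pi=\{\pi:|\pi_1-\pi_2|\le\eta\}$, then*
$$\tau(\Pi)=\begin{cases}\dfrac{\eta^2(1-\eta^2)}{1+3\eta^2},&0\le\eta\le1/\sqrt3,\\[8pt] 1/9,&1/\sqrt3\le\eta\le1.\end{cases}$$

*(c) Among hidden variables $V\in[0,1]$ with conditional density at most $\kappa$, the supremum of $T$ is $(\kappa-1)/(\kappa+3)$.*

*(d) $\tau(\Pi)=0$ if and only if $\Pi$ has one element or consists of point masses.*

Thus requiring positive propensities does not lower the threshold. For a binary variable, propensities in $[0.21,0.79]$ already give the full threshold $1/9$, and propensities in $[0.4,0.6]$ give about $0.034$. By (d), the only restrictions on the propensity that exclude hidden signal are those that make $V$ independent of $U$ or a function of $U$.

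### 3.3. Limiting behavior of the sample score

Take $n$ independent observations, independent of the rules. Let $n_k$ be the number in $R_k$, and let $\hat\theta_k,\hat\theta_k^S$ be the averages of $g(Y)$ in $R_k$ and $R_k^S$. The VarPro statistic is
$$\Delta_n(\mathcal R)=\sum_{k:\,n_k>0}\frac{n_k}{n}\,|\hat\theta_k^S-\hat\theta_k|.$$

**Theorem 3.4.** *Under (B2), a fixed rule system with $K$ regions satisfies*
$$E|\Delta_n(\mathcal R)-\Delta(\mathcal R)|\le4\sqrt{\kappa K\operatorname{Var}g(Y)/n}. \tag{8}$$
*If $S$ is not hidden, there is a $c>0$ such that $P\{\Delta_n(\mathcal R_n)\ge c\}\to1$ for all independently generated rule systems with $\varepsilon(\mathcal R_n)\to0$ and $K_n/n\to0$ in probability. If $S$ is hidden, some such sequence has $\Delta_n(\mathcal R_n)\to0$ in probability.*

The thresholds above therefore apply to the sample score.

## 4. Results for CART

Definition 2.1 allows any accurate rules, so one might hope that greedy splitting avoids the bad ones. Define the gain of splitting a node $N$ into $N_1,N_2$ as
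$$\frac{P(N_1)P(N_2)}{P(N)}\{E(\psi\mid N_1)-E(\psi\mid N_2)\}^2,$$
with value zero if either daughter has no mass. By CART [4] we mean the tree that takes the axis-parallel split of largest empirical gain in a training sample of size $n$. It stops at a node when that gain is below $\gamma_n$, where $\gamma_n\to0$ and $\sqrt n\,\gamma_n\to\infty$.

**Theorem 4.1.** *For every $q\ge2$ and $\delta>0$, there is a model satisfying (B1), with $2q+1$ finitely valued features, $|\psi|\le2$, $\sigma^2\ge1$ and*
$$T>\frac{q-1}{q+7}-\delta,$$
*for which the following holds with probability tending to one. CART splits on $V$ at the root, and its leaves satisfy $\varepsilon=0$ and $\Delta=0$. Hence $\Delta_n=O_p(n^{-1/2})$.*

*Every combination of feature values can be given positive probability if $\Delta=0$ is weakened to $\Delta\le\delta$, in which case $\Delta_n\le\delta+O_p(n^{-1/2})$.*

## 5. Modified VarPro using second moments

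A variable is hidden when deviations above and below a leaf's value cancel in its released region. This suggests squaring before averaging. For a fitted tree $f=\sum_ka_kI_{R_k}$, define
$$\Gamma(f)=\sum_kP(R_k)\,E\left[(f(\mathbf X)-a_k)^2\mid \mathbf X\in R_k^S\right].$$
Let $\Gamma_n(f)$ be its version with sample proportions and averages from independent data. Like the external-estimator score in Section 5 of [9], it evaluates the model only at observed points. It is also related to conditional permutation importance [13].

**Theorem 5.1.** *Assume (B2), and assume $P(V\in B\mid U)\ge\alpha\nu(B)$ almost surely for every $B$, where $\alpha>0$. Then*
$$\frac{2\alpha}{\kappa}\big(\sigma_1-\|f-\psi\|\big)_+^2\le\Gamma(f)\le\frac{2\kappa}{\alpha}\big(\sigma_1+\|f-\psi\|\big)^2.$$
*If $|f|\le M$, then $E|\Gamma_n(f)-\Gamma(f)|\le4M^2\sqrt{\kappa K/n}$.*

For uniformly bounded, consistent trees with $o(n)$ leaves, $\Gamma_n$ therefore tends to zero in probability exactly when $T=0$. The nearly extremal models behind Corollary 3.3(a) satisfy the overlap assumption, because they use finitely many positive propensity vectors. The modified score detects the variable in all of them.

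## 6. Discussion

Accuracy of the rules guarantees that VarPro detects a variable when its Sobol index exceeds a threshold set by its dependence on the other features. No smaller threshold gives this guarantee. The lower bound on $\varepsilon+\Delta$ holds for each tree, so it also holds for averages over trees.

The negative results concern worst cases. They do not show that hidden variables are common, and the model in Theorem 4.1 is built for the purpose. We have studied the unstandardized score computed from all leaves. The implementation in [9] also randomizes the candidate splitting variables, samples branches and standardizes over repetitions, and we have not shown that it attains the thresholds. Extra splits can expose a hidden variable even when they add nothing to prediction. This gives a reason for a condition such as (A3), and a reason not to choose rule generators by prediction error alone.

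## Appendix A. Two preliminary lemmas

Adding a constant to $g$ changes none of the scores or indices. We assume $E\psi=0$ in Appendices A, B, C.1 and E.

**Lemma A.1.** *For a probability vector $\pi$, a vector $y\in\mathbb R^q$ and $\bar y=\pi\cdot y$,*
$$\bar y^2+2\sum_v\pi_v(y_v-\bar y)^2\le\sum_vy_v^2.$$

*Proof.* The claim is clear if $y$ is constant. Otherwise, let $a>b$ be its largest and smallest entries. Averaging $(a-y_v)(y_v-b)\ge0$ gives the Bhatia–Davis inequality [2],
$$\sum_v\pi_v(y_v-\bar y)^2\le(a-\bar y)(\bar y-b).$$
The result follows from
$$\bar y^2+2(a-\bar y)(\bar y-b)=a^2+b^2-(a+b-\bar y)^2.\qquad∎$$

**Lemma A.2.** *Under (B2), $S$ is hidden if and only if $\inf_{\mathcal R}r(\mathcal R)=0$.*

*Proof.* Sufficiency follows from (1). For necessity, define $Jf=f_{\mathcal R}-f^S_{\mathcal R}$ for square-integrable $f(\mathbf X)$. By (3), applied to $f$, and (B2),
$$\|f^S_{\mathcal R}\|^2\le\kappa\int\|E(f\mid\mathcal A_v)\|^2\,\nu(dv)\le\kappa\|f\|^2.$$
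Thus $\|Jf\|\le(1+\sqrt\kappa)\|f\|$. Let $\psi^{(b)}$ be $\psi$ truncated to $[-b,b]$. Since $|J\psi^{(b)}|\le2b$ and $E|J\psi|=\Delta$,
$$\|J\psi\|^2=E[J\psi\,J\psi^{(b)}]+E[J\psi\,J(\psi-\psi^{(b)})]\le2b\Delta+(1+\sqrt\kappa)^2\sigma\|\psi-\psi^{(b)}\|.$$
Take rule systems with $\varepsilon+\Delta\to0$, and then let $b\to\infty$. This gives $\|J\psi\|\to0$, so $r\to0$ by (1). ∎

## Appendix B. Detection of strong signals (proof of Theorem 3.1)

Put $y_v=c_v-m/2$. By (3) and (4), $\psi^S_{\mathcal R}-m/2=y_V$ and $\|y_v\|^2=\sigma^2(1-T)/4$.

Under (B2),
$$\|y_V\|^2\le\kappa\int\|y_v\|^2\,\nu(dv)=\frac{\kappa\sigma^2(1-T)}4.$$
On the other hand, $\|\psi-m/2\|^2=\sigma_1^2+\sigma_0^2/4=\sigma^2(1+3T)/4$. The triangle inequality gives (6).

Under (B1), use the norm defined by
$$\|f\|_*^2=\|E(f\mid U)\|^2+2\|f-E(f\mid U)\|^2\le2\|f\|^2.$$
Lemma A.1, applied conditionally on $U$, gives
$$\|y_V\|_*^2\le\sum_v\|y_v\|^2=\frac{q\sigma^2(1-T)}4.$$
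Also $\|\psi-m/2\|_*^2=\sigma_0^2/4+2\sigma_1^2=\sigma^2(1+7T)/4$. Hence $\sqrt2\,r\ge\|\psi-m/2\|_*-\|y_V\|_*$, which is (5).

If $S$ is hidden, Lemma A.2 forces the right sides of (5) and (6) to be nonpositive. Rearranging gives the bounds on $T$. ∎

## Appendix C. The exact threshold (proof of Theorem 3.2)

Write $h(w)$ for the double supremum in (7), and call $(\pi,d)$ *admissible* if $\pi\in\Pi$ and $\pi\cdot d=0$. Taking $d=0$ shows that $h(w)\ge0$. Lemma A.1 with $y=d+\mathbf 1/2$ gives
$$h(\mathbf 1/2)\le(q-1)/8. \tag{9}$$

After proving the upper bound, we obtain the lower bound in three steps. Duality supplies finitely many vectors that satisfy the moment identities. Spreading them over many scales makes them calibrated except near the smallest and largest scales. A correction lemma removes the remaining error.

### C.1. Upper bound

Fix $w$ with $h(w)<\infty$. For $\pi\in\Pi$, $c\in\mathbb R^q$ and $\bar c=\pi\cdot c$,
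$$\sum_v\pi_v(c_v-\bar c)^2\le h(w)\bar c^2+\sum_vw_vc_v(c_v-\bar c). \tag{10}$$
When $\bar c\ne0$, this follows by taking $d=c/\bar c-\mathbf 1$. The case $\bar c=0$ follows by continuity.

Apply (10) to $\pi(U)$ and the forecasts $c_v(U)$ of a rule system. Here $\bar c=E(\psi^S_{\mathcal R}\mid U)$, so
$$\|\bar c-m\|\le r,\qquad\|\psi^S_{\mathcal R}-\bar c\|\ge\sigma_1-r.$$
By (4), $|E[c_v(c_v-\bar c)]|=|E[c_v(m-\bar c)]|\le\sigma_0r$. Taking expectations in (10) gives
$$(\sigma_1-r)_+^2\le h(w)(\sigma_0+r)^2+\sigma_0r\sum_v|w_v|.$$
If $S$ is hidden, we may let $r\to0$ by Lemma A.2. Minimizing over $w$ gives $\sigma_1^2\le H\sigma_0^2$, that is, $T\le H/(1+H)$.

If $H=0$, the matching lower bound is given by a switch model with constant propensity and $C=\pm\mathbf 1$ with equal probabilities. This covers $\Pi=\{\pi\}$, since $h(\pi)=0$. From now on, $\Pi$ has at least two elements.

### C.2. Duality

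Let $\mathcal C\subset\mathbb R\times\mathbb R^q$ be the convex hull of the points
$$\Big(\sum_v\pi_vd_v^2,\ \big(d_v(1+d_v)\big)_{v\in[q]}\Big),\qquad(\pi,d)\text{ admissible}.$$

**Lemma C.1.** *We have $H=\sup\{s:(s,0)\in\mathcal C\}$, and the infimum in (7) is attained.*

*Proof.* If $(s,0)\in\mathcal C$, then $s\le h(w)$ for every $w$, so $s\le H$.

For the converse, first observe that
$$\sum_vw_vd_v(1+d_v)\ge0\ \text{ for all admissible }(\pi,d)\quad\Longrightarrow\quad w=0. \tag{11}$$
Indeed, replace $d$ by $td$ and let $t\to0$ from both sides. This gives $w\cdot d=0$ whenever $\pi\cdot d=0$. So $w$ is a multiple of every $\pi\in\Pi$. Distinct probability vectors are linearly independent, so $w=0$.

By (11) and the supporting hyperplane theorem, $0$ is interior to the projection of $\mathcal C$ on $\mathbb R^q$. On this projection, the function $\phi(y)=\sup\{s:(s,y)\in\mathcal C\}$ is concave, and it is finite by (9). It therefore has a supergradient $w$ at $0$. Thus $s-w\cdot y\le\phi(0)$ on $\mathcal C$, which gives $h(w)\le\phi(0)$. ∎

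### C.3. Key lemma for correcting calibration

Let $Q$ be a finite measure on pairs $(\pi,c)\in\Pi\times\mathbb R^q$, with bounded support and finitely many values of $\pi$. Its *defect* is the signed measure on $[q]\times\mathbb R$ given by
$$\partial Q=\int\sum_v(c_v-\pi\cdot c)\,\delta_{(v,c_v)}\ Q(d\pi,dc).$$

After normalization, a nonzero $Q$ defines a switch model. Draw $(\pi,C)$ from $Q$, let $U$ consist of $C$ and a label for $\pi$, and draw $V$ from $\pi$. In this model $m=\pi\cdot C$, so (2) holds exactly when $\partial Q=0$.

**Lemma C.2.** *Let $\pi\ne\pi'$ belong to $\Pi$. For each $v$, there is a finite measure $Q_v$ with bounded support in $\{\pi,\pi'\}\times\mathbb R^q$ such that $\partial Q_v=\delta_{(v,0)}$.*

*Proof.* Choose levels $a,b$ with $\pi_a<\pi'_a$ and $\pi'_b<\pi_b$. Start from $v_0=v$ and set
$$(v_{j+1},\pi^j)=\begin{cases}(b,\pi),&v_j\ne b,\\(a,\pi'),&v_j=b.\end{cases}$$
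Define
$$\beta_j=\pi^j_{v_j}/\pi^j_{v_{j+1}},\qquad d^j=e_{v_j}-\beta_je_{v_{j+1}},\qquad\omega_0=1,\qquad\omega_{j+1}=\beta_j\omega_j.$$
The denominators are positive, and $\pi^j\cdot d^j=0$. For $j\ge1$ the levels alternate between $a$ and $b$, so
$$\beta_j\beta_{j+1}=\frac{\pi_a\pi'_b}{\pi'_a\pi_b}<1.$$
Hence $\omega_j=O(\rho^{2j})$ for some $\rho\in(0,1)$.

Put $z_0=-1$ and $z_{j+1}=z_j-\beta_j\rho^j-\rho^{j+1}$. Let $Q_v$ place mass $\omega_j\rho^{-j}$ at $(\pi^j,\ z_j\mathbf 1+\rho^jd^j)$ for each $j\ge0$. The masses are summable and the support is bounded. The defect of the $j$th atom is
$$\omega_j\,\delta_{(v_j,\ z_j+\rho^j)}-\omega_{j+1}\,\delta_{(v_{j+1},\ z_{j+1}+\rho^{j+1})}.$$
Since $\omega_j\to0$, the sum telescopes to $\delta_{(v,0)}$. ∎

For any real $x$ and $a\ne0$, the image of $Q_v$ under $c\mapsto x\mathbf 1+ac$ has defect $a\,\delta_{(v,x)}$. A defect of either sign can therefore be cancelled at any location.

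### C.4. Lower bound

Let $(s,0)\in\mathcal C$. There are finitely many admissible pairs $(\pi^i,d^i)$ and probabilities $\lambda_i$ such that, with $t^i=\mathbf 1+d^i$,
$$\sum_i\lambda_i\sum_v\pi^i_v(d^i_v)^2=s,\qquad\sum_i\lambda_id^i_vt^i_v=0\quad\text{for every }v. \tag{12}$$
Let $t_-$ and $t_+$ be the smallest and largest nonzero values of $|t^i_v|$. For $N>t_+/t_-$, set
$$Q^N=\sum_i\lambda_i\int_{1\le|z|\le N}\delta_{(\pi^i,\,zt^i)}\,\frac{dz}{|z|^3}.$$
Since $\pi^i\cdot t^i=1$,
$$\int(\pi\cdot c)^2\,dQ^N=2\log N,\qquad\int\sum_v\pi_v(c_v-\pi\cdot c)^2\,dQ^N=2s\log N. \tag{13}$$

We now compute the defect on $\{v\}\times\mathbb R$. Terms with $t^i_v=0$ vanish by symmetry in $z$. In the other terms, substitute $x=zt^i_v$. The defect has Lebesgue density
$$F_v(x)=\frac{x}{|x|^3}\sum_{i:\,t^i_v\ne0}\lambda_id^i_vt^i_v\,I\{|t^i_v|\le|x|\le N|t^i_v|\}.$$
By (12), this vanishes unless $|x|\in[t_-,t_+]\cup[Nt_-,Nt_+]$. Also $|F_v(x)|$ is at most a constant times $x^{-2}$. Therefore
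$$\sum_v\int|x|\,|F_v(x)|\,dx=O(1)\qquad\text{as }N\to\infty. \tag{14}$$

Let $Q_v^x$ be the image of $Q_v$ under $c\mapsto x\mathbf 1-|x|\operatorname{sgn}(F_v(x))\,c$, and define
$$\widetilde Q^N=\sum_v\int_{\{F_v\ne0\}}\frac{|F_v(x)|}{|x|}\,Q_v^x\,dx.$$
This is a finite measure with bounded support, and $\partial\widetilde Q^N=-\partial Q^N$. On the support of $Q_v^x$, the value $|\pi\cdot c|$ is at most a constant times $|x|$. So (14) gives
$$\int(\pi\cdot c)^2\,d\widetilde Q^N=O(1).$$

The measure $Q^N+\widetilde Q^N$ defines a calibrated switch model with $q+2$ bounded features and finitely many propensities, all in $\Pi$. By Section 2.2, $S$ is hidden. Adding $\widetilde Q^N$ can only increase the second integral in (13), and $\sigma_0^2\le Em^2$. Hence
$$T\ge\frac{2s\log N}{2s\log N+2\log N+O(1)}\longrightarrow\frac{s}{1+s}.$$
By Lemma C.1, $s$ can be taken arbitrarily close to $H$. ∎

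## Appendix D. Explicit thresholds (proof of Corollary 3.3)

(a) Writing $d=c-(\pi\cdot c)\mathbf 1$ expresses $h(w)$ as the supremum of a continuous function of $(\pi,c)\in\Pi\times\mathbb R^q$. So $H$ is unchanged when $\Pi$ is replaced by its closure. For the whole simplex, Theorem 3.1 and Example 2 give $\tau=(q-1)/(q+7)$.

(b) The case $\eta=0$ is a singleton. Let $0<\eta<1/\sqrt3$ and put $t=\pi_1-\pi_2$. The admissible vectors are $d=x(\pi_2,-\pi_1)$, for which
$$\sum_v\pi_vd_v^2=\frac{1-t^2}{4}x^2,\qquad\sum_vd_v(1+d_v)=\frac{1+t^2}{2}x^2-tx.$$
Take $w=(\lambda,\lambda)$ with $\lambda=(1-\eta^2)/(1+\eta^2)>1/2$. Maximizing over $x$ in (7) gives
$$\frac{\lambda^2t^2}{(2\lambda-1)+(2\lambda+1)t^2}.$$
This increases with $t^2$, and at $t^2=\eta^2$ it equals $s=\eta^2(1-\eta^2)/(1+\eta^2)^2$. Thus $H\le s$.

Conversely, take $t=\pm\eta$ and $x=2t/(1+t^2)$. These two choices differ by exchanging the levels. Each has $\sum_vd_v(1+d_v)=0$ and $\sum_v\pi_vd_v^2=s$. Their equal mixture shows that $(s,0)\in\mathcal C$, so $H=s$. Theorem 3.2 gives the stated formula, which tends to $1/9$ as $\eta\uparrow1/\sqrt3$. Monotonicity in $\eta$ and Theorem 3.1 settle the remaining range.

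(c) The upper bound is in Theorem 3.1, and the case $\kappa=1$ is trivial. Suppose first that $\kappa=q/(2l)>1$ for integers $q,l$. Let $\Pi$ consist of the uniform distributions on subsets of $[q]$ of size $2l$. Fix one subset and put $a=\sqrt{\kappa-1}/2$. Let $d=a$ on half of the subset, $d=-a$ on its other half, and $d=-1/2$ outside it. Then
$$\pi\cdot d=0,\qquad\sum_v\pi_vd_v^2=a^2,\qquad\sum_vd_v(1+d_v)=2la^2-\frac{q-2l}{4}=0.$$
Averaging over cyclic shifts gives $(a^2,0)\in\mathcal C$. Hence $\tau(\Pi)\ge(\kappa-1)/(\kappa+3)$.

Replace level $v$ by an independent uniform point of $((v-1)/q,v/q]$. This preserves $T$ and the property of being hidden, and the conditional density is at most $\kappa$. Irrational $\kappa$ follows by approximation from below.

(d) For a singleton take $w=\pi$, and for a set of point masses take $w=0$. In both cases $H=0$. Conversely, suppose that $H=0$ and $\Pi$ has at least two elements. By Lemma C.1, some $w$ satisfies
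$$\sum_vw_vd_v(1+d_v)\ge\sum_v\pi_vd_v^2\ge0$$
for every admissible pair. By (11), $w=0$. Thus $\sum_v\pi_vd_v^2=0$ whenever $\pi\cdot d=0$, which forces each $\pi$ to be a point mass. ∎

## Appendix E. The sample score (proof of Theorem 3.4)

Let $G=g(Y)$, which is centered, and let $s^2=EG^2$. Write $n_k^S$ for the number of observations in $R_k^S$, and put
$$Z_k=\frac1n\sum_i(G_i-\theta_k)I\{\mathbf X_i\in R_k\},\qquad Z_k^S=\frac1n\sum_i(G_i-\theta_k^S)I\{\mathbf X_i\in R_k^S\}.$$
With $0/0=0$,
$$|\Delta_n-\Delta|\le\sum_k|Z_k|+\sum_k\frac{n_k}{n_k^S}|Z_k^S|+\Big|\sum_k\frac{n_k}{n}|\theta_k^S-\theta_k|-\Delta\Big|. \tag{15}$$

Since $EZ_k^2\le E[G^2I_{R_k}]/n$, the first term has expectation at most $s\sqrt{K/n}$.

Given $n_k^S$, the count $n_k$ is binomial with success probability $b_k=P(V\in B_k\mid U\in A_k)\le\kappa\nu(B_k)$. Hence $E[(n_k/n_k^S)^2]\le\kappa\nu(B_k)$. Also $\sum_k\nu(B_k)I_{A_k}(u)=1$ for every $u$. Two applications of Cauchy–Schwarz bound the expectation of the second term by
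$$\sum_k\sqrt{\kappa\nu(B_k)\,E[G^2I_{A_k}(U)]/n}\le s\sqrt{\kappa K/n}. \tag{16}$$

The third term is the error of a sample mean of $|J\psi|$, with $J$ as in Lemma A.2. Its expectation is at most $(1+\sqrt\kappa)s/\sqrt n$. Adding the three bounds proves (8).

Conditioning on the rules now gives $\Delta_n-\Delta\to0$ in probability whenever $K_n/n\to0$ in probability. If $S$ is not hidden, take $c=\frac12\inf_{\mathcal R}(\varepsilon+\Delta)$. If $S$ is hidden, traverse a sequence with $\varepsilon+\Delta\to0$ slowly enough that $K_n=o(n)$. ∎

## Appendix F. A hidden root variable (proof of Theorem 4.1)

We encode each coordinate of Example 2 by two features that are separately uninformative. Small perturbations then guide CART without disturbing calibration.

*The model.* The features are $V$ and pairs $(\xi_v,\xi'_v)\in\{0,\ldots,4\}^2$, $v\in[q]$. Let $C_v\in\{-2,\ldots,2\}$ be congruent to $\xi_v+\xi'_v$ modulo 5, and let $\psi=C_V$.

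Call a pair *masked* if, given $V$, $C$ and all other pairs, it is uniform on the five pairs with the required sum. Either coordinate of a masked pair, taken alone, is uniform and independent of $V$, $C$ and the other pairs. Define three laws.

- Under $P_0$, $(C,V)$ is as in Example 2 and all pairs are masked.
- Under $P_1$, $V$ is uniform, $C_1=\cdots=C_q$ is Bernoulli with mean $V/q$ given $V$, and all pairs are masked.
- Under $P_2$, $V$ is uniform and, given $V$, the pair $(\xi_V,\xi'_V)$ has a law $\lambda$ of full support. All $C_v$ equal $C_V$, and the other pairs are masked.

Let $P=(1-\delta_1-\delta_2)P_0+\delta_1P_1+\delta_2P_2$. On this finite space, $\sigma_0^2$ and $\sigma_1^2$ are continuous in the law. So the bounds on $T$ and $\sigma^2$ hold for small $\delta_1,\delta_2>0$.

For every $v$ and every function $f$,
$$E[(\psi-C_v)f(\xi_v,\xi'_v)]=0. \tag{17}$$
Under $P_1$ and $P_2$ the integrand vanishes. Under $P_0$, masking allows $f$ to be replaced by a function of $C_v$, and (2) applies.

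*The first splits.* Consider a node that constrains only $V$ and contains at least two of its levels. When $\delta_2=0$, splits on other features have zero gain. Every nontrivial split on $V$ has positive gain, because $E(\psi\mid V=v)=\delta_1v/q$ is strictly increasing. Fix $\delta_1$. By continuity, every best split is on $V$ when $\delta_2$ is small, uniformly in $\lambda$. Population CART therefore begins by separating all levels of $V$.

*The remaining splits.* Consider a node
$$N=\{V=v,\ (\xi_v,\xi'_v)\in I\times I'\}. \tag{18}$$
Given $V=v$, the other pairs are masked, so splits on them have zero gain. If $\psi$ is constant on $N$, all gains vanish.

Otherwise, split $I\times I'$ into two nonempty rectangles $N_1,N_2$. Let $p_x>0$ be the probability of the pair value $x$ given $V=v$, and let $\psi_x$ be the corresponding value of $\psi$. The gain vanishes exactly when
$$\sum_{x\in N_1}\sum_{x'\in N_2}p_xp_{x'}(\psi_x-\psi_{x'})=0.$$
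The left side is a nonzero homogeneous polynomial in $(p_x)$, so its zero set has measure zero in the simplex. The vector $(p_x)$ is a fixed vector plus $\delta_2\lambda$. We can therefore choose $\lambda$ so that none of these finitely many polynomials vanishes.

It follows that population CART, with any tie-breaking, ends in nodes (18) on which $C_v$ is constant. Thus $\varepsilon=0$. The released region of such a leaf is $\{(\xi_v,\xi'_v)\in I\times I'\}$. By (17), its mean is the same constant, so $\Delta=0$.

*The sample tree.* There are finitely many nodes and splits, and each empirical gain is within $O_p(n^{-1/2})$ of its population value. By the conditions on $\gamma_n$, with probability tending to one CART makes a population-optimal split wherever some gain is positive, and stops elsewhere. The rate for $\Delta_n$ follows from (8).

*Full support.* Mix $P$ with a small amount of the uniform law on the product space, keeping $\psi=C_V$. The strict comparisons of gains above persist, and nodes on which $\psi$ is constant still have zero gain. The tree thus belongs to the finite family of partitions into nodes (18) with constant $C_v$. Each has $\varepsilon=0$, and its score tends to zero with the mixing weight. ∎

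## Appendix G. The modified score (proof of Theorem 5.1)

With $b_k$ as in Appendix E, and omitting sets $A_k$ of probability zero,
$$\Gamma(f)=E\sum_kb_k\,I\{U\in A_k\}\,(f(\mathbf X)-a_k)^2.$$
Both $b_k$ and $P(V\in B_k\mid U)$ lie in $[\alpha\nu(B_k),\kappa\nu(B_k)]$. Replacing the first by the second therefore changes the expression by a factor between $\alpha/\kappa$ and $\kappa/\alpha$. The result of the replacement is
$$E\{f(U,V)-f(U,V')\}^2=2\|f-E(f\mid U)\|^2,$$
where $V'$ is a conditionally independent copy of $V$ given $U$. The last norm differs from $\sigma_1$ by at most $\|f-\psi\|$. This proves the first claim.

If $|f|\le M$, then $(f-a_k)^2\in[0,4M^2]$ has variance at most $4M^4$ on $R_k^S$. The argument for (16) bounds the expected error from the released averages by $2M^2\sqrt{\kappa K/n}$. Replacing $P(R_k)$ by $n_k/n$ contributes at most $2M^2/\sqrt n$, as for the last term of (15). Their sum is at most $4M^2\sqrt{\kappa K/n}$. ∎
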